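# PADDED BOOTSTRAP-ZOOM: FINITE-SAMPLE INFERENCE AFTER CHECKPOINT SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bootstrap-Zoom builds a confidence interval for a selected checkpoint's risk from the validation sample that selected it. Its known guarantee is asymptotic, needs every loss variance bounded away from zero, and leaves a coverage deficit of order $m^{-1/4}$, up to logarithms, for $m$ validation examples. We show that padding its test by $1/m$ times logarithmic factors removes all three limitations. The padded interval is valid at every sample size, for any number $K$ of checkpoints and every bounded loss law. The padding is optimal up to logarithmic factors. The proof compares a sum with its multiplier bootstrap without dividing by any variance, using a new dilation inequality for polyhedra of small Gaussian measure. We also determine the worst-case deficit of the unpadded interval. With variances bounded below and $K$ at least a fixed power of $m$, it has exact order $\min\{1,\log^{3/2}(K)/\sqrt m\}$.

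## 1 INTRODUCTION

The checkpoint with the lowest validation loss usually looks better than it is. Bootstrap-Zoom (B-Zoom; Anonymous, 2027) corrects for this by combining the gap discounts of Zrnic & Fithian (2025) with a multiplier bootstrap. Its main theorem bounds the *coverage deficit*, the amount by which coverage falls short of $1-\alpha$. For losses in $[0,M]$ whose standard deviations are all at least $\xi M$, the bound is
$$O_\xi\big(\log^{5/4}(K\vee m)\,m^{-1/4}\big),$$
provided that $\log K=o(m^{1/5})$ and $m$ is large enough.

The variance condition cannot simply be dropped. Anonymous (2027, Section 4.3) give a rare-loss example with coverage at most 0.634 at nominal 0.90. Recent central limit theorems over rectangles reach the rate $m^{-1/2}$ under arbitrary correlations (Lopes & Masini, 2026; Chernozhukov et al., 2026; He & Cheng, 2026). They standardize each coordinate, so their bounds for losses in $[0,M]$ still grow like $1/\xi$.

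Bernstein's inequality pays for rare losses with an additive term of order $M/m$. We show that such a term, with logarithmic factors, also repairs B-Zoom. The bootstrap threshold keeps its leading constant of one, and no union bound enters it.

We make three contributions.

- We prove a finite-sample guarantee with no condition on variances, correlations or $K$. A padding of order $M\log^2(Km/\varepsilon)\log(m)/m$ leaves a deficit of at most $\varepsilon$, and a small change of level removes that too (Theorem 1). Its main ingredients are a variance-free bootstrap comparison at scale $m^{-1/2}$ (Proposition 7) and a dilation inequality (Lemma 5). To our knowledge, both are new.
- For B-Zoom without padding, we lower the deficit to $O\big(\log^{3/2}(Km)/(\xi\sqrt m)\big)$ on a fine grid. This extends the range to $\log K=o(m^{1/3})$ (Theorem 3).
- We prove a matching lower bound for coverage of the selected risk itself. The same example shows that a padding of order $M\log(K)/m$ is necessary (Theorem 4).

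## 2 SETUP AND METHOD

We recall B-Zoom and then change one line of its test.

### 2.1 THE SELECTED RISK

All probabilities condition on training. The loss matrix $L\in[0,M]^{m\times K}$ has i.i.d. rows, with $m,K\ge2$. Column $k$ has population mean $\mu_k$ and standard deviation $\sigma_k$. Their sample versions, with divisor $m$, are $\hat\mu_k$ and $\hat\sigma_k$. The target is $\mu_{\hat k}$, where $\hat k$ is the first minimizer of $\hat\mu$.

Fix a *floor* $a\in[0,M]$ before validation. The scale $s_k$ is $\hat\sigma_k\vee a$ when this number is positive, and $M/m$ otherwise. Absolute values, maxima and inequalities act on vectors coordinate-wise, and a scalar stands for a constant vector.

### 2.2 FEASIBLE THRESHOLDS

With independent standard Gaussian multipliers $e_j$, put
$$T_k^*=\frac1{s_k\sqrt m}\sum_je_j(L_{jk}-\hat\mu_k).$$
Write $\mathbb P_e$ for probability given $L$. Under the *exact tail*, a threshold vector $u$ is *feasible* if $\mathbb P_e(|T^*|\le u)\ge1-\alpha$. With $B\ge\lceil1/\alpha\rceil-1$ stored draws, it is feasible if at least $n_B=\lceil(1-\alpha)(B+1)\rceil$ of them satisfy $|T^*|\le u$. In both cases the *radius* at a discount vector $y\ge0$ is
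$$\psi(y)=\inf\{r\ge0: r\vee y\text{ is feasible}\}.$$
Raising a feasible vector keeps it feasible, so $\psi$ is non-increasing.

### 2.3 THE PADDED INTERVAL

For a candidate value $t$ and a reference $i$, the *gap discounts* are
$$g_k^{(i)}(t)=\frac{\sqrt m(\hat\mu_k-t)_+}{2s_k+s_i}\quad(k\notin\{\hat k,i\}),\qquad g^{(i)}_{\hat k}(t)=g^{(i)}_i(t)=0.$$
The plausible references and the half-width are
$$W(t)=\{i:\sqrt m(\hat\mu_i-t)\le\psi(0)s_i\}\cup\{\hat k\},\qquad \mathcal R(t)=\frac{s_{\hat k}}{\sqrt m}\max_{i\in W(t)}\psi\big(g^{(i)}(t)\big).$$
For a *padding* $\tau\ge0$, we define
$$\hat C^\tau_\alpha=\{t:|\hat\mu_{\hat k}-t|\le\mathcal R(t+\tau)+\tau\},\qquad I^\tau=\operatorname{hull}(\hat C_\alpha^\tau).\tag{1}$$
Since $\psi(y)\le\psi(0)$, every sample satisfies
$$I^\tau\subseteq\big[\hat\mu_{\hat k}\pm\big(\psi(0)s_{\hat k}/\sqrt m+\tau\big)\big].\tag{2}$$

When no column is constant, $\hat C^0_\alpha$ is the accepted set of B-Zoom. B-Zoom reports the hull $I_m$ of its accepted points on a grid. It drops constant columns and abstains if it selects one, whereas (1) always returns an interval.

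### 2.4 COMPUTATION

The padding needs no additional bootstrap draws. As $t$ grows, the discounts fall and $W(t)$ grows, so $\mathcal R$ is non-decreasing. On any grid spanning the right side of (2), keep each cell $[t',t'']$ whose distance from $\hat\mu_{\hat k}$ is at most $\mathcal R(t''+\tau)+\tau$. The kept cells contain $\hat C_\alpha^\tau$, so a grid of fixed size loses no coverage.

## 3 COVERAGE GUARANTEES

Informally, a padding of order $M/m$, up to logarithms, gives nominal coverage for every bounded loss law. For $\varepsilon\in(0,1)$, write
$$\Lambda=\log(Km/\varepsilon),\qquad C_K=\sqrt{2\log(2K)}+2.$$

**Theorem 1** (Coverage for every bounded loss law)**.** *There is an absolute constant $C_0$ with the following property. Let $m,K\ge2$ and $\alpha,\varepsilon\in(0,1)$, and let the rows of $L$ be i.i.d. with any law on $[0,M]^K$. If*
$$\tau\ge C_0\,\frac{M\Lambda^2\log m}{m},\tag{3}$$
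*then at every floor, for the exact tail and for $B$ draws,*
$$\mathbb P\big(\mu_{\hat k}\in\hat C^\tau_\alpha\big)\ge1-\alpha-\varepsilon.$$

Taking $\varepsilon=\alpha/m$ and running the procedure at error level $\alpha-\varepsilon$ gives coverage at least $1-\alpha$. The smallest padding in (3) is then $o(M/\sqrt m)$ throughout the earlier range $\log K=o(m^{1/5})$.

Inclusion (2) compares the padded interval with the simultaneous band. The next result compares it with B-Zoom itself.

**Proposition 2** (Cost of padding)**.** *Use the exact tail, and suppose that $\hat\sigma_{\min}=\min_k\hat\sigma_k$ is positive and at least $a$. If $\alpha'=\alpha-C_K\sqrt m\,\tau/\hat\sigma_{\min}$ is positive, then*
$$\hat C^0_\alpha\subseteq\hat C^\tau_\alpha\subseteq\hat C^0_{\alpha'}.$$

When the scales are bounded below, padding thus costs no more than changing the level by $m^{-1/2}$ times logarithmic factors. In that setting we can also bound the deficit without padding.

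**Theorem 3** (Coverage without padding)**.** *Suppose that $\min_k\sigma_k\ge\xi M>0$. Let the grid span the right side of (2) at $\tau=0$, with spacing at most a deterministic $h$. For all $m,K\ge2$, at every floor, for the exact tail and for $B$ draws,*
$$\mathbb P(\text{B-Zoom returns }I_m\text{ and }\mu_{\hat k}\in I_m)\ \ge\ 1-\alpha-\frac{C\sqrt{\log K}}{\xi}\Big(\frac{\log(Km)}{\sqrt m}+\frac{\sqrt m\,h}{M}\Big),$$
*where $C$ is absolute.*

The grid term is of no larger order than the first term once $h\le M/m$. Under the hypotheses of Anonymous (2027, Theorem 1), both terms are of smaller order than the deficit proved there.

**How the proof avoids a variance condition.** The usual argument bounds the probability near a rectangle's boundary, which requires a lower bound on variances. We leave that probability unestimated and charge each error against it. The proof has four steps.

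1. We replace the Gaussian multipliers by the number one, a row at a time. Each error is controlled by the response of the rectangle's smoothed faces to translating and dilating the remaining multipliers.
2. Lemma 5 bounds the response to dilation by the face's own mass times $C\Lambda^2$, even when that mass is tiny. Moving the face outward gains probability in proportion to the same mass, and this gain absorbs the error.
3. Bootstrap probabilities rarely exceed their means after a further outward move of the faces (Lemma 8).
4. The padded test tolerates these moves (Lemma 9). A nested family of rectangles fixed by training handles the reuse of the sample (Theorem 10).

**Scope of the guarantees.** The constants do not depend on the training path, so the bounds also hold after averaging over training. We have not evaluated $C_0$ and make no claim about practical widths at small $m$. The explicit choice $\tau=M\Lambda^2\log^2(m)/m$ satisfies (3) beyond an absolute sample size that does not depend on $K$, $\alpha$ or the loss law. Theorem 3 uses the optimal central limit theorem of Chernozhukov et al. (2026) and He & Cheng (2026). Theorem 1 uses no central limit theorem.

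## 4 WHERE SMALLER PADDING FAILS

A lower bound for Gaussian approximation need not imply undercoverage of the selected risk, since the band can miss some risks and still cover the selected one. The next theorem shows that the selected risk is also undercovered.

**Theorem 4** (Lower bound)**.** *Fix $\alpha\in(0,1)$. There are $c,C>0$, depending only on $\alpha$, such that the following holds whenever $\xi\in(0,1/4]$ and $m^C\le K\le\exp(c\xi^2m)$. Some loss law with $\min_k\sigma_k\ge\xi M$ satisfies*
$$\mathbb P(\mu_{\hat k}\in I^\tau)\le(1-\alpha)^{\exp(cx)}+\frac1m,\qquad x=\frac{\log^{3/2}K}{\xi\sqrt m},$$
*for the exact tail, every floor $a\le\xi M/2$ and every $0\le\tau\le cM\log(K)/m$.*

At $\tau=0$ the deficit is at least a constant times $\min\{1,x\}$, which matches Theorem 3 jointly in $m$, $K$ and $\xi$. Repeating columns extends this failure to larger $K$. For fixed $\xi\le1/4$, exact-tail B-Zoom on a fine grid is therefore uniformly asymptotically valid if and only if $\log K=o(m^{1/3})$. Its worst-case coverage tends to zero when $m^{-1/3}\log K\to\infty$.

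In the example, selection collects the benefit of every rare validation example that favors some checkpoint. A bootstrap draw collects only those whose multipliers have the right sign, and so sees about a fraction $1/\sqrt{2\pi}$ of the bias.

## 5 RELATED WORK AND DISCUSSION

Chernozhukov et al. (2026) and He & Cheng (2026) prove the optimal Gaussian approximation over rectangles for standardized bounded vectors, and the former give lower bounds for it. Lopes & Masini (2026) obtain a bootstrap error of order $\log^3(Km)\log(m)/\sqrt m$. They need differences of standardized coordinates to be sub-Gaussian at their own scale, which is restrictive for checkpoints that differ on rare examples. Chernozhukov & Chetverikov (2026) bound relative bootstrap errors under moment conditions on standardized data. Couplings without a lower variance bound are known at slower rates (Chernozhukov et al., 2016), and Vijaykumar (2026) gives scale-free anti-concentration bounds for Gaussian maxima.

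Enlarging a critical value is an established device. Andrews & Shi (2013) add a small constant, and Deng (2020) multiplies a bootstrap quantile by a factor above one. Arlot et al. (2010) and Maillard & Saumard (2026) derive finite-sample resampling regions from concentration inequalities. For scalar targets, Austern & Mackey (2022) and Derumigny et al. (2025) combine finite-sample validity with asymptotically Gaussian width.

Several of our tools come from this literature. Logistic smoothing of rectangles appears in Gao & Zhang (2026) and Chernozhukov et al. (2026). Lopes & Masini (2026) and He & Cheng (2026) split the second derivative of a log-concave face mass into a squared score and a curvature, as our Lemma 6 does. Averaging over the order of replacement follows Deng & Zhang (2020). Lemma 9 adapts the containment arguments of Zrnic & Fithian (2025) and Anonymous (2027), and our treatment of finite $B$ follows Lemma 12 of the latter.

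De et al. (2023, Proposition 69) bound the dilation derivative of Gaussian measure by $7\log N$ for an intersection of $N$ half-spaces that contains the origin. Lemma 5 gives a bound proportional to the measure of the polyhedron, up to a logarithmic factor. This proportionality removes the variance condition.

**Discussion.** Theorems 1 and 4 identify $M/m$ as the scale of the correction that B-Zoom needs. They leave a gap between the factors $\log K$ and $\Lambda^2\log m$. Closing it and finding a usable value of $C_0$ remain open.

## GUIDE TO THE APPENDIX

| Claim in the main text | Supporting material |
|---|---|
| Dilation inequality | Appendix A.2 |
| Variance-free bootstrap comparison | Appendices A.3 and A.4 |
| Reuse of the sample and finite $B$ | Appendix A.5 |
| Theorems 1 and 3, Proposition 2 | Appendix A.6 |
| Theorem 4 | Appendix A.7 |

## A PROOFS

### A.1 NOTATION AND CITED RESULTS

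Rescale so that $M=1$. Put
$$\delta=m^{-1/2},\qquad v_j=\delta(L_{j\cdot}-\mu),\qquad S=\sum_jv_j,\qquad G=\sum_je_jv_j,\qquad G^*=G-\bar eS,$$
where $\bar e$ is the mean multiplier. Then $\|v_j\|_\infty\le\delta$, $S=\sqrt m(\hat\mu-\mu)$ and $G^*_k=s_kT_k^*$.

The Euclidean norm is $\|\cdot\|$, standard Gaussian measure is $\gamma$, and $\mathrm{KL}(\nu)$ is relative entropy with respect to $\gamma$. The law of $F(x)$ under $x\sim\nu$ is $F_\#\nu$. Outside Appendix A.7, $C$ denotes an absolute constant that may change between occurrences. We use the following results.

**(F1) Entropy inequality.** We have $\mathbb E_\nu f\le\mathrm{KL}(\nu)+\log\int e^f d\gamma$. In particular, $\|\mathbb E_\nu x\|^2\le2\,\mathrm{KL}(\nu)$, and $\nu(P)=1$ implies $\gamma(P)\ge e^{-\mathrm{KL}(\nu)}$.

**(F2) Transport** (Brenier, 1991; McCann, 1997; Ambrosio et al., 2008, Lemma 5.5.3). Let $\mathrm{KL}(\nu)<\infty$. Let $F\in L^2(\nu)$ be the gradient of a convex function whose Alexandrov Hessian $F'$ is positive definite $\nu$-almost everywhere. Change of variables gives
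$$\mathrm{KL}(F_\#\nu)=\mathrm{KL}(\nu)+\mathbb E_\nu\big[\tfrac12\|F\|^2-\tfrac12\|x\|^2-\log\det F'\big].\tag{4}$$
Every law of finite relative entropy equals $F_\#\nu$ for such a map, its *Brenier map*.

**(F3) Convex distance** (Talagrand, 1995, Theorem 4.1.1). Let $v=(v_1,\dots,v_m)$ have independent entries. Let $d_T(v,\mathcal A)$ be the Euclidean distance from zero to the convex hull of the vectors $(\mathbf 1\{v'_j\ne v_j\})_j$ with $v'\in\mathcal A$. Then $\mathbb P(v\in\mathcal A)\,\mathbb P(d_T(v,\mathcal A)>t)\le e^{-t^2/4}$.

**(F4) Gaussian inequalities.** Marginals of log-concave functions are log-concave, and $\gamma$ is a log-concave measure (Prékopa). Let $Z$ be a centered Gaussian vector in $\mathbb R^K$. Then $\mathbb P(|Z+x|\le w)\le\mathbb P(|Z|\le w)$ for all $x$ (Anderson), and $\mathbb P(|Z|\le w)\ge\prod_k\mathbb P(|Z_k|\le w_k)$ (Šidák). If every variance is at least $\xi^2$, then for $u\ge0$ and $w\in\mathbb R^K$,
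$$\mathbb P(|Z|\le w+u)\le\mathbb P(|Z|\le w)+C_Ku/\xi$$
(Nazarov; see Chernozhukov et al., 2017).

**(F5) Sample scales** (Maurer & Pontil, 2009, Theorem 10). With probability at least $1-\zeta$,
$$\max_k|\hat\sigma_k-\sigma_k|\le\sqrt{2\log(2K/\zeta)/(m-1)}+1/m.$$
The last term accounts for our divisor $m$.

**(F6) Optimal central limit theorem** (Chernozhukov et al., 2026, Theorem 1; He & Cheng, 2026, Theorem 1.1). Consider a sum of independent centered vectors in $\mathbb R^K$, each bounded by $\delta$ in maximum norm. If its coordinate variances are at least $\xi^2$, its rectangle probabilities differ from those of the centered Gaussian with the same covariance by at most $C\delta\log^{3/2}(eK)/\xi$.

**(F7) Tusnády's coupling** (Bretagnolle & Massart, 1989). A sum of $m$ independent uniform signs, divided by $\sqrt m$, can be coupled to a standard Gaussian $Z$ with error at most $(2+Z^2/4)/\sqrt m$.

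### A.2 DILATING A POLYHEDRON OF SMALL MEASURE

**Lemma 5** (Dilation)**.** *Let $P\subseteq\mathbb R^n$ be an intersection of at most $N$ closed half-spaces, where $N\ge2$, and suppose $\gamma(P)>0$. Then*
$$\frac{d}{d\lambda}\gamma(\lambda P)\Big|_{\lambda=1}=\int_P(n-\|x\|^2)\,d\gamma\ \le\ C\,\gamma(P)\log^2\frac{2N}{\gamma(P)}.$$

*Proof.* The equality follows by substituting $\lambda x$ for $x$ and differentiating. Put $A=\log(2N/\gamma(P))>1$. We show that shrinking $P$ by the factor $1-1/(4A)$ leaves measure at least $e^{-CA}$. Steps 1 and 2 prove a version with a soft constraint, and Steps 3 and 4 pass to the hard constraint.

For $\lambda\in[1/2,1]$, let $\Pi$ be the nearest-point map onto $\lambda P$, and put $y=x-\Pi x$. The map $y$ is Lipschitz and piecewise affine, and it is the gradient of $\|y\|^2/2$. Almost everywhere, its derivative $D$ is the orthogonal projector onto the span of the constraint normals active at $\Pi x$, and $Dy=y$. Write $d=d(x)$ for the rank of $D$.

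Let $\nu$ have density $\exp(u-A\|y\|^2/2)$ with respect to $\gamma$, where $u=u(\lambda)\ge0$ normalizes it. Expectations below are under $\nu$. Since $\mathrm{KL}(\nu)=u-A\,\mathbb E\|y\|^2/2$ is non-negative,
$$\mathrm{KL}(\nu)\le u,\qquad\mathbb E\|y\|^2\le2u/A.$$

*Step 1. Both $J=\mathbb E|\langle x,y\rangle|$ and $\mathbb Ed$ are at most $C(1+u)$.* Integration by parts gives
$$\mathbb Ed=\mathbb E\operatorname{div}y=\mathbb E\langle x+Ay,y\rangle\le J+2u.$$
There are at most $N^l$ possible projectors of rank $l$. The moment generating function of $\chi^2_l$ therefore gives
$$\int\exp\big(\|Dx\|^2/4-d\log(4N)\big)\,d\gamma\le\sum_{l\ge0}N^l\,2^{l/2}(4N)^{-l}\le e.$$
By (F1) and $\log(4N)\le2A$, we have $\mathbb E\|Dx\|^2\le4(1+u+2A\,\mathbb Ed)$. Since $\langle x,y\rangle=\langle Dx,y\rangle$, the Cauchy–Schwarz inequality yields
$$J^2\le\frac{8u}{A}(1+u+2AJ+4Au)\le16uJ+8u+40u^2.$$
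Solving this quadratic inequality proves the claim.

*Step 2. At $\lambda_0=1-1/(2A)$, we have $u\le CA$.* Differentiating $\operatorname{dist}^2(x,\lambda P)=\lambda^2\operatorname{dist}^2(x/\lambda,P)$ gives
$$u'(\lambda)=\frac A\lambda\,\mathbb E\big[\|y\|^2-\langle x,y\rangle\big]\ge-2AJ\ge-CA(1+u).$$
Also $u(1)\le\log(1/\gamma(P))\le A$. Integrating the bound on the derivative of $\log(1+u)$ over $[\lambda_0,1]$ proves the claim. From now on $\lambda=\lambda_0$, so $\mathrm{KL}(\nu)$, $J$, $\mathbb Ed$ and $\mathbb E\|y\|^2$ are all at most $CA$.

*Step 3. The transport from $\nu$ into $P$ has little distortion.* Let $F$ be the Brenier map from $\nu$ to $\gamma(\cdot\mid P)$, whose relative entropy is at most $A$. Let $t_1,\dots,t_n>0$ be the eigenvalues of $F'$, and put
$$U=\frac{F+x}{2},\qquad\Gamma=\sum_i\log\frac{1+t_i}{2\sqrt{t_i}}.$$
Every term of $\Gamma$ is non-negative. Applying (4) to $F$ and $U$ gives
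$$\mathrm{KL}(U_\#\nu)+\tfrac18\mathbb E\|F-x\|^2+\mathbb E\Gamma=\tfrac12\mathrm{KL}(\nu)+\tfrac12\mathrm{KL}(F_\#\nu)\le CA.\tag{5}$$

*Step 4. With $\lambda_1=1-1/(4A)$, we have $\gamma(\lambda_1P)\ge e^{-CA}$.* Put $V=(F+\Pi)/2=U-y/2$. By convexity, $V$ takes values in $(P+\lambda_0P)/2=\lambda_1P$. The map $\Pi$ is the gradient of a convex function, and $V'=(F'+I-D)/2$ is positive definite. Thus (4) applies to $V$.

The ratio $\det V'/\det U'$ equals $\det(I-(I+F')^{-1}D)$. This is the determinant of the compression of $F'(I+F')^{-1}$ to the range of $D$. By eigenvalue interlacing, it is at least the product of the $d$ smallest numbers $t_i/(1+t_i)$. Since $(1+t)/t\le(1+t)^2/t$,
$$\log\det U'-\log\det V'\le d\log4+2\Gamma.$$
We also have
$$\tfrac12\|V\|^2-\tfrac12\|U\|^2\le\tfrac12|\langle x,y\rangle|+\tfrac14\|F-x\|\,\|y\|+\tfrac18\|y\|^2.$$
By Step 2 and (5), both right sides have expectation at most $CA$. Hence $\mathrm{KL}(V_\#\nu)\le CA$, and (F1) proves the claim.

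*Step 5. Concavity bounds the derivative.* The function $\lambda\mapsto\log\gamma(\lambda P)$ is concave, because $P$ is convex and $\gamma$ is log-concave. Its derivative at one is at most its chord slope over $[\lambda_1,1]$. By Step 4, that slope is at most $CA^2$. □

### A.3 COMPARISON WITHOUT VARIANCES

The first lemma bounds the error from replacing one multiplier.

**Lemma 6** (One multiplier)**.** *Let $\phi>0$ be a smooth, bounded, log-concave function on $\mathbb R$ with bounded derivatives and $|(\log\phi)'|\le1/8$. Let $z\sim N(0,1)$, and let $Q$ be its law tilted by $\phi$. Define*
$$\mathcal E(\phi)=\int_0^1\phi-\phi(0)-\mathbb E\int_0^z\phi,\qquad\Xi=4(\mathbb E_Qz)^2+3(1-\mathbb E_Qz^2).$$
*Then $|\mathcal E(\phi)|\le C\,\Xi\,\mathbb E\phi(z)$ and $0\le\Xi\le4$.*

*Proof.* Write $\ell=\log\phi$ and $\Theta=\mathbb E_Q|\ell''|$.

*Step 1. The error is at most $C(\mathbb E_Q\ell'^2+\Theta)\,\mathbb E\phi(z)$.* Taylor's formula gives
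$$\mathcal E(\phi)=\tfrac12\int_0^1(1-u)^2\phi''(u)\,du-\tfrac12\,\mathbb E\int_0^z(z-u)^2\phi''(u)\,du.$$
Both $\mathbf 1\{0\le u\le1\}$ and $\mathbb E(z-|u|)_+^2$ are at most $Ce^{-u^2/2}$. Thus $|\mathcal E(\phi)|\le C\,\mathbb E|\phi''(z)|$, and $\phi''=(\ell'^2+\ell'')\phi$.

*Step 2. We have $\operatorname{Var}_Q\ell'\le\Theta/2$.* Let $q$ be the Lebesgue density of $Q$. For $u\ge0$,
$$Q((u,\infty))\le q(u)\int_0^\infty e^{x/8-x^2/2}dx\le2q(u),$$
and the left tail obeys the corresponding bound for $u\le0$. Fubini's theorem gives $\mathbb E_Q|\ell'-\ell'(0)|\le2\Theta$. Since $|\ell'-\ell'(0)|\le1/4$, the claim follows.

*Step 3. Integration by parts finishes the proof.* It gives $\mathbb E_Q\ell'=\mathbb E_Qz$. As $\ell''\le0$, it also gives $\mathbb E_Q\ell'^2-\Theta=\mathbb E_Qz^2-1$. With Step 2, these identities imply $\Theta\le2\{(\mathbb E_Qz)^2+1-\mathbb E_Qz^2\}$. Therefore
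$$\mathbb E_Q\ell'^2+\Theta\le(\mathbb E_Qz)^2+\tfrac32\Theta\le\Xi.$$
Finally, $|\mathbb E_Qz|\le1/8$ gives $\Xi\le4$. □

**Proposition 7** (Variance-free comparison)**.** *Let $v_1,\dots,v_m$ be i.i.d. centered vectors in $\mathbb R^p$ with $\|v_j\|_\infty\le\delta$ and $m,p\ge2$. Let $\zeta\in(0,1)$ and $A=\log(pm/\zeta)$. For every $w\in\mathbb R^p$, the sums $S=\sum_j v_j$ and $G=\sum_j e_jv_j$ satisfy*
$$\mathbb P(G\le w)\le\mathbb P\big(S\le w+C\delta A^2\log m\big)+\zeta.$$

*Proof.* Put $\beta=\kappa/(3\delta)$, where the absolute constant $\kappa\le1/8$ is chosen in Step 4. The constants in Steps 1 to 3 do not depend on it. Define
$$H(x)=\Big(1+\sum_ke^{\beta x_k}\Big)^{-1},\qquad\varphi_k=-\partial_kH=\beta e^{\beta x_k}H^2.$$
Each $\varphi_k$ is log-concave, with $0<\varphi_k\le\beta$ and $\|\nabla\log\varphi_k\|_1\le3\beta$. For $1\le j\le m+1$, put
$$Y_j=\sum_{i<j}v_i+\sum_{i\ge j}e_iv_i,\qquad H_j(t)=\mathbb EH(Y_j-w-t).$$
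Then $Y_1=G$ and $Y_{m+1}=S$.

Fix $t$ and $j\le m$, and write $n=m-j+1$. Given the vectors $v_i$, let $f_k=\mathbb E_e\varphi_k(Y_j-w-t)$. Let $Q_k$ be the law of $e=(e_j,\dots,e_m)$ tilted by $\varphi_k(Y_j-w-t)$. Note that $H_j'(t)=\sum_k\mathbb Ef_k$. For $i\ge j$, put
$$\Xi_{ki}=4(\mathbb E_{Q_k}e_i)^2+3(1-\mathbb E_{Q_k}e_i^2).$$

*Step 1. We have $|H_{j+1}(t)-H_j(t)|\le C\delta\sum_k\mathbb E[f_k\Xi_{kj}]$.* Let $g(z)$ and $\phi_k(z)$ be the conditional expectations of $H(Y_j-w-t)$ and $\varphi_k(Y_j-w-t)$ given all the $v_i$ and $e_j=z$. Then $g'=-\sum_kv_{jk}\phi_k$. The value $\phi_k(0)$ does not involve the centered vector $v_j$, so $\mathbb Eg'(0)=0$. Consequently
$$H_{j+1}(t)-H_j(t)=\mathbb E\big[g(1)-g'(0)-g(e_j)\big]=-\sum_k\mathbb E\big[v_{jk}\,\mathcal E(\phi_k)\big].$$
Each $\phi_k$ is log-concave by (F4), and $|(\log\phi_k)'|\le3\beta\delta\le1/8$. Lemma 6 proves the claim and also gives $\Xi_{kj}\le4$.

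*Step 2. We have $f_k\sum_{i\ge j}\Xi_{ki}\le CA^2(f_k+\beta e^{-10A})$.* The left side equals
$$4f_k\|\mathbb E_{Q_k}e\|^2+3\,\mathbb E_e\big[(n-\|e\|^2)\varphi_k(Y_j-w-t)\big].$$
The function $x\log^2(4p/x)$ increases on $[0,1]$, so on this interval
$$x\log^2(4p/x)\le CA^2(x+e^{-10A}).\tag{6}$$
By (F1), $\|\mathbb E_{Q_k}e\|^2\le2\log(\beta/f_k)$. Inequality (6) at $x=f_k/\beta$ then bounds the first term.

For the second term, set $x_0=0$ and add independent standard Gumbel variables to $\beta x_0,\dots,\beta x_p$. The largest sum has index $k$ with probability $e^{\beta x_k}H(x)$. Hence $\varphi_k(x)/\beta$ is the probability that two independent such trials give the indices $0$ and $k$, in that order.

Given the Gumbel variables, this event imposes $2p$ linear inequalities on $x=Y_j-w-t$, and hence on $e$. Apply Lemma 5 and (6) to the resulting polyhedron; a null polyhedron contributes zero. Its Gaussian measure averages to $f_k/\beta$ over the Gumbel variables, which bounds the second term.

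*Step 3. Each replacement error is proportional to $H_j'$.* Permuting $v_j,\dots,v_m$ preserves their joint law, fixes $f_k$ and permutes the $\Xi_{ki}$. Thus $\mathbb E[f_k\Xi_{kj}]=n^{-1}\mathbb E[f_k\sum_{i\ge j}\Xi_{ki}]$. Steps 1 and 2 give an absolute $C_2$ such that
$$|H_{j+1}(t)-H_j(t)|\le C_2\delta\min\{1,A^2/n\}\,H_j'(t)+C_2\kappa\,pA^2e^{-10A}.\tag{7}$$

*Step 4. An outward shift absorbs the error.* Choose $\kappa=\min\{1/8,1/(3C_2)\}$. The last term of (7) is then at most $\zeta/(3m)$. Put $u_j=2C_2\delta\min\{1,A^2/n\}$.

Since $|(\log H_j')'|\le3\beta$ and $3\beta u_j\le2/3<\log2$,
$$H_j(t+u_j)-H_j(t)\ge\tfrac12u_jH_j'(t+u_j).$$
Applying (7) at $t+u_j$ gives $H_{j+1}(t+u_j)\ge H_j(t)-\zeta/(3m)$. Iterating over $j$ yields
$$H_1(t)\le H_{m+1}(t+u)+\zeta/3,\qquad u=\sum_ju_j\le C\delta A^2\log m.$$

*Step 5. Removing the smoothing costs a shift of $C\delta A$.* Let $t_0=\beta^{-1}\log(3p/\zeta)\le C\delta A$. Then $H(x-t_0)\ge1-\zeta/3$ when $x\le0$, and $H(x)\le\zeta/3$ when some $x_k>t_0$. Hence
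$$\mathbb P(G\le w)\le H_1(t_0)+\tfrac\zeta3\le H_{m+1}(t_0+u)+\tfrac{2\zeta}3\le\mathbb P(S\le w+2t_0+u)+\zeta.$$
□

### A.4 CONCENTRATION OF THE BOOTSTRAP TAIL

Proposition 7 averages over the sample, while the procedure conditions on it. The next lemma connects the two.

**Lemma 8** (Concentration)**.** *Fix $w\in[0,\infty)^K$ and $\zeta\in(0,1/2]$. With probability at least $1-\zeta$,*
$$\mathbb P_e(|G|\le w)\le\mathbb P\big(|G|\le w+C\delta\log(K/\zeta)\big)+\zeta.$$

*Proof.* Write $\Psi(v)$ for the left side, and choose $\omega$ with $\mathbb P(\Psi>\omega)\le\zeta\le\mathbb P(\Psi\ge\omega)$. It suffices to show that the right side is at least $\omega$, so assume $\omega>0$.

*Step 1. Most samples are close to $\mathcal A=\{\Psi\ge\omega\}$.* Put $t^2=4\log(2/\zeta^2)$. By (F3), $d_T(v,\mathcal A)\le t$ with probability at least $1-\zeta/2$. Fix such a sample $v$. There are finitely many $v^{(l)}\in\mathcal A$ and convex weights $c_l$ such that $\|b\|\le t$, where
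$$I_l=\{j:v_j^{(l)}=v_j\},\qquad b_j=\sum_lc_l\mathbf 1\{j\notin I_l\}.$$
By Anderson's inequality, $P_l=\{e:|\sum_{j\in I_l}e_jv_j|\le w\}$ has $\gamma(P_l)\ge\Psi(v^{(l)})\ge\omega$.

*Step 2. An averaged transport lands near the rectangle.* Let $F_l$ be the Brenier map from $\gamma$ to $\gamma(\cdot\mid P_l)$. It fixes the coordinates outside $I_l$, which $P_l$ does not constrain. Put $F=\sum_lc_lF_l$ and $\nu=F_\#\gamma$. The right side of (4) is convex in $F$, so $\mathrm{KL}(\nu)\le\log(1/\omega)$. Moreover,
$$\sum_jF(e)_jv_j=\sum_lc_l\sum_{j\in I_l}F_l(e)_jv_j+\sum_jb_je_jv_j.$$
The first term has absolute value at most $w$. The second is a centered Gaussian vector with variances at most $\delta^2t^2$. With
$$\eta=\delta t\sqrt{2\log(32K/\zeta^2)}\le C\delta\log(K/\zeta),$$
the set $P=\{e:|\sum_je_jv_j|\le w+\eta\}$ therefore has $\nu(P^c)\le\zeta^2/16$.

*Step 3. The entropy bound gives a probability bound.* Apply (F1) to $-(4/\zeta)\mathbf 1_{P^c}$. This gives
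$$\gamma(P)\ge\omega e^{-\zeta/4}-e^{-4/\zeta}\ge\omega-\zeta/2.$$
Averaging over the samples of Step 1 yields $\mathbb P(|G|\le w+\eta)\ge\omega-\zeta$. □

### A.5 COVERAGE AT A CHOSEN PADDING

Let $i$ be the first minimizer of $\mu$, and put
$$\bar\tau=\frac{\sqrt m\,\tau}3,\qquad\Delta_k=\sqrt m(\mu_k-\mu_i),\qquad c_k=\frac{(\Delta_k-2\bar\tau)_+}{s_k+s_i}.$$

**Lemma 9** (Containment)**.** *Let $\theta$ differ from $\mu$ by a constant vector. Let $r\ge0$ and $u=r\vee c$, and suppose that $r=0$ or that $u$ is infeasible. If $\sqrt m|\hat\mu_k-\theta_k|\le s_ku_k+\bar\tau$ for every $k$, then $\theta_{\hat k}\in\hat C_\alpha^\tau$.*

*Proof. Step 1. The selected coordinate has $u_{\hat k}=r$.* Since $\hat\mu_{\hat k}\le\hat\mu_i$ and $u_i=r$, we have $\Delta_{\hat k}\le s_{\hat k}u_{\hat k}+s_ir+2\bar\tau$. If $c_{\hat k}>r$, the right side is strictly below $(s_{\hat k}+s_i)c_{\hat k}+2\bar\tau=\Delta_{\hat k}$, a contradiction. Thus
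$$|\hat\mu_{\hat k}-\theta_{\hat k}|\le rs_{\hat k}/\sqrt m+\tau.$$
This settles the case $r=0$.

*Step 2. If $u$ is infeasible, then $\mathcal R(t)\ge rs_{\hat k}/\sqrt m$ at $t=\theta_{\hat k}+\tau$.* Since $t\ge\theta_i+\tau$,
$$\sqrt m(\hat\mu_k-t)\le\Delta_k-2\bar\tau+s_ku_k\le(2s_k+s_i)u_k.$$
Hence $g^{(i)}(t)\le u$. The vectors $r$ and $r\vee g^{(i)}(t)$ lie below $u$ and are infeasible, so $\psi(0)\ge r$ and $\psi(g^{(i)}(t))\ge r$. The first inequality of the display at $k=i$ gives $\sqrt m(\hat\mu_i-t)\le rs_i$, so $i\in W(t)$. This proves the claim, and Step 1 then gives acceptance. □

**Theorem 10** (From comparison to coverage)**.** *There is an absolute constant $C_1$ such that the following holds with $\eta=C_1\delta\Lambda$. Suppose that $\tau,h,b\ge0$ satisfy*
$$\mathbb P(|G|\le w+\eta)\le\mathbb P\big(|S|\le w+\bar\tau-\sqrt m\,h-\eta\big)+b\quad\text{for all }w\in[0,\infty)^K.\tag{8}$$
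*Then, for the exact tail and for $B$ draws,*
$$\mathbb P\big([\mu_{\hat k}\pm h]\subseteq\hat C^\tau_\alpha\big)\ge1-\alpha-b-\varepsilon/2.$$

*Proof.* Put $\zeta=e^{-5\Lambda}$ and $R=\sqrt{2\log(2K/\zeta)}\le\sqrt{12\Lambda}$. Let $\mathcal N=\{0,\delta,\dots,\lceil R/\delta\rceil\delta\}$. Since $e^\Lambda=Km/\varepsilon\ge4$, we have $|\mathcal N|+5\le5e^\Lambda$, and hence $(|\mathcal N|+5)\zeta\le\varepsilon/2$.

*Step 1. Capped half-widths are Lipschitz in the scales.* For $r\in[0,\infty]$, put $w_k(r)=s_k\min\{R,r\vee c_k\}$. Equivalently,
$$w_k(r)=\max\big\{s_k\min(r,R),\ \min(Rs_k,\ c_ks_k)\big\}.$$
For $k\ne i$, the gradient of $c_ks_k$ in $(s_k,s_i)$ has $\ell_1$ norm $c_k$, and this branch is used only when $c_k\le R$. For $k=i$ the branch is zero. Thus $w(r)$ is $R$-Lipschitz in $s\in(0,\infty)^K$ for the maximum norm.

Let $\bar w(r)$ be the same function at the scales $\bar s_k=\sigma_k\vee a\vee m^{-1}\le1$. This vector is deterministic and non-decreasing in $r$, and $\bar w(r+\delta)\le\bar w(r)+\delta$.

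*Step 2. Bootstrap probabilities are bounded at fixed rectangles.* Let $\eta_1=C\delta\Lambda$ with $C$ large enough. There is an event $\Omega$, determined by the sample, with $\mathbb P(\Omega^c)\le(|\mathcal N|+2)\zeta$ and the following properties.

- By Hoeffding's inequality, $\|S\|_\infty\le R$. Hence $\mathbb P_e(\|G^*-G\|_\infty>\eta_1)\le\zeta$.
- By (F5) and Step 1, $\|w(r)-\bar w(r)\|_\infty\le\eta_1$ for all $r$.
- The conclusion of Lemma 8 holds at $\bar w(r)+2\eta_1$ for every $r\in\mathcal N$, with enlargement at most $\eta_1$.

Each $T^*_k$ has conditional variance at most one, so $\mathbb P_e(\|T^*\|_\infty>R)\le\zeta$. On $\Omega$, for $r\in\mathcal N\cup\{\infty\}$,
$$q(r):=\mathbb P_e(|T^*|\le r\vee c)\le\mathbb P_e(|G^*|\le w(r))+\zeta\le\mathbb P(|G|\le\bar w(r)+3\eta_1)+3\zeta.\tag{9}$$
The value $r=\infty$ is allowed because $w$ and $\bar w$ are constant for $r\ge R$.

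*Step 3. The sample enters through one rank.* Set $\eta=C_1\delta\Lambda\ge3\eta_1+\delta$. Let $\rho$ be the least $r\in\mathcal N$ such that
$$|S|\le\bar w(r)+\bar\tau-\sqrt m\,h-\eta,$$
with $\rho=\infty$ if there is none. Put $F(r)=\mathbb P(\rho<r)$. For positive $r\in\mathcal N\cup\{\infty\}$, let $r^-$ be its predecessor in this set. Then $\bar w(r)+3\eta_1\le\bar w(r^-)+\eta$. Combining (9) with (8) gives, on $\Omega$,
$$q(r)\le\mathbb P(\rho\le r^-)+b+3\zeta=F(r)+b+3\zeta.\tag{10}$$

*Step 4. On $\Omega$, a failure requires $\rho>0$ and feasibility of $\rho\vee c$.* We regard the infinite vector as feasible, so assume $\rho<\infty$. For every constant shift $\theta$ of $\mu$ by at most $h$,
$$\sqrt m|\hat\mu_k-\theta_k|\le\bar w_k(\rho)+\bar\tau-\eta\le s_k(\rho\vee c_k)+\bar\tau.$$
If $\rho=0$ or $\rho\vee c$ is infeasible, Lemma 9 gives $[\mu_{\hat k}\pm h]\subseteq\hat C^\tau_\alpha$.

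*Step 5. Averaging over the rank proves the theorem.* The sample determines $\rho\vee c$. Given the sample, this vector is feasible with probability $\chi(q(\rho))$, where
$$\chi(q)=\mathbf 1\{q\ge1-\alpha\}\quad\text{or}\quad\chi(q)=\mathbb P(\mathrm{Bin}(B,q)\ge n_B).$$
Both functions are non-decreasing. Their integrals over $[0,1]$ are $\alpha$ and $(B+1-n_B)/(B+1)\le\alpha$. Extend them by one above $q=1$.

The variable $F(\rho)$ is stochastically no larger than a uniform variable on $[0,1]$. By (10) and Step 4, the failure probability is at most
$$\mathbb P(\Omega^c)+\int_0^1\chi(u+b+3\zeta)\,du\le\alpha+b+(|\mathcal N|+5)\zeta.$$
The last term is at most $\varepsilon/2$. □

### A.6 PROOFS OF THE RESULTS IN SECTION 3

*Proof of Theorem 1.* Apply Proposition 7 to $(v_j,-v_j)\in\mathbb R^{2K}$ with $\zeta=\varepsilon/2$, so that $A\le2\Lambda$. For every $w$,
$$\mathbb P(|G|\le w+\eta)\le\mathbb P\big(|S|\le w+\eta+C\delta\Lambda^2\log m\big)+\varepsilon/2.$$
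If $C_0$ is large enough, (3) gives $\bar\tau\ge2\eta+C\delta\Lambda^2\log m$. Then (8) holds with $h=0$ and $b=\varepsilon/2$, and Theorem 10 applies. □

*Proof of Proposition 2.* The first inclusion follows from monotonicity of $\mathcal R$. For the second, put $u=\sqrt m\tau/\hat\sigma_{\min}$, and display the level as a subscript. Each $T_k^*$ has unit variance.

*Step 1. Lowering the level raises the radius by $u$.* Suppose $y,y'\ge0$ satisfy $y_{\hat k}=0$ and $y'\le y+u$. Then $\psi_\alpha(y)>0$. For $0\le r<\psi_\alpha(y)$, Nazarov's inequality gives
$$\mathbb P_e\big(|T^*|\le(r+u)\vee y'\big)\le\mathbb P_e(|T^*|\le r\vee y)+C_Ku<1-\alpha'.$$
Hence $\psi_{\alpha'}(y')\ge\psi_\alpha(y)+u$.

*Step 2. This increase covers the padding.* Taking $y=y'=0$ shows that $W_\alpha(t+\tau)\subseteq W_{\alpha'}(t)$. Taking $y=g^{(i)}(t+\tau)$ and $y'=g^{(i)}(t)$ for each reference $i$ then gives $\mathcal R_{\alpha'}(t)\ge\mathcal R_\alpha(t+\tau)+\tau$. □

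*Proof of Theorem 3.* Take $\varepsilon=1/m$, so that $\Lambda\le2\log(Km)$. We may assume that $\delta\Lambda/\xi$ is below a small absolute constant, since the bound is otherwise trivial. By (F5), $\min_k\hat\sigma_k\ge\xi/2$ with probability at least $1-1/m$. On this event B-Zoom does not abstain, and its accepted set is $\hat C_\alpha^0$.

*Step 1. Both $S$ and $G$ are close to $Z\sim N(0,\operatorname{Cov}S)$.* Put $\ell=\delta\log^{3/2}(eK)/\xi$, and let $S'$ be the sum of the $v_j$ with independent uniform signs. Both $S$ and $S'$ have the covariance of $Z$, so (F6) puts their rectangle probabilities within $C\ell$ of those of $Z$.

Given the sample, $G$ is Gaussian with the conditional covariance of $S'$. Its variances are $\sum_jv_{jk}^2\ge\hat\sigma_k^2$. Applying (F6) conditionally and averaging shows that the rectangle probabilities of $G$ and $S'$ differ by at most $C\ell+1/m$.

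*Step 2. Theorem 10 applies at $\tau=0$.* Step 1 and Nazarov's inequality for $Z$ give (8) with
$$b=C\ell+1/m+C_K(2\eta+\sqrt m\,h)/\xi.$$

*Step 3. The grid keeps the target.* If $[\mu_{\hat k}\pm h]\subseteq\hat C^0_\alpha$, then $\mu_{\hat k}$ lies in the hull of the grid by (2). Its nearest grid points on either side are within $h$ and are accepted. Thus $\mu_{\hat k}\in I_m$. The total deficit is at most $b+2/m$, which has the stated order. □

### A.7 PROOF OF THEOREM 4

*Proof.* Put
$$N=\lfloor\log K\rfloor,\qquad J=\lceil e^{N/1000}\rceil,\qquad b=\frac{N}{40\xi\sqrt m},\qquad u=\frac{N}{\xi^2m}\le c.$$
We take $C$ large and $c$ small in the statement. Then $N$ and $m$ are large, $N\le m$, and each probability below that is exponentially small in $N$ is at most $m^{-2}$.

*Step 1. The loss law.* A row is generated by independent uniform signs $\epsilon_1,\dots,\epsilon_J$ and an independent label $U\in\{0,\dots,N\}$. Each nonzero label has probability $1/(10m)$. For every $l\le J$, each choice of sign and every $F\subseteq\{1,\dots,N\}$, include the column
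$$\tfrac12\pm\xi\epsilon_l-\tfrac14\big(\mathbf 1\{U\in F\}-\mathbb P(U\in F)\big).$$
There are $2J2^N\le K$ such columns, and we repeat one to reach $K$. Each lies in $[0,1]$ and has mean $1/2$ and variance at least $\xi^2$.

*Step 2. The selected error is large.* Let $n$ count the rows with nonzero labels, and let $X_l=\delta\sum_j\epsilon_{jl}$. By (F7), couple the $X_l$ to independent standard Gaussians $Z_l$. Outside an event of probability at most $2m^{-2}$,
$$0.09N\le n\le0.11N,\qquad\max_lZ_l^2\le N/250.$$
Work on the event where these bounds hold. Since $b\ge\delta N/10$, the coupling error is at most $\delta(2+N/1000)\le0.11b$. Also $\max_lX_l^2\le N$.

Take $F$ to be the set of observed nonzero labels, so that $|F|\le n$. With the best sign and the best $l$, this column shows that
$$\frac{\sqrt m}{\xi}\Big(\frac12-\hat\mu_{\hat k}\Big)\ge\max_l|X_l|+\frac{0.9n}{4\xi\sqrt m}\ge\max_l|Z_l|+0.7b.\tag{11}$$

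*Step 3. The bootstrap sees a smaller error.* Put $X_l^*=\delta\sum_je_j(\epsilon_{jl}-\bar\epsilon_l)$, where $\bar\epsilon_l$ is the sample mean of the signs. Given the sample, these variables are jointly Gaussian with variances at most one. For every column,
$$\frac{|G_k^*|}\xi\le\max_l|X_l^*|+\frac1{4\xi\sqrt m}\Big(\max\Big\{\sum_{U_j\ne0}(e_j)_+,\ \sum_{U_j\ne0}(-e_j)_+\Big\}+n|\bar e|\Big).$$
Since $\mathbb E(e_j)_+=1/\sqrt{2\pi}<0.4$, Gaussian concentration bounds the parenthesis by $0.45n$ outside $\mathbb P_e$-probability $m^{-2}$. The second term is then at most $0.5b$.

Let $\bar\Phi$ be the standard Gaussian upper tail, and define $z$ by $(1-2\bar\Phi(z))^J=1-\alpha+m^{-2}$. For large $N$, we have $\sqrt N/50\le z\le\sqrt N$. Šidák's inequality gives
$$\psi(0)\min_ks_k\le\xi(z+0.5b).$$

*Step 4. The scales and the padding do not close the gap.* Expanding the sample variance gives
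$$|\hat\sigma_k^2-\xi^2|\le\frac{\xi^2\max_lX_l^2+n/16+\xi n}{m}\le\frac Nm.$$
Thus $s_k=\hat\sigma_k$ and $\max_ks_k/\min_ks_k\le1+2u$. Now $2uz\le80b\sqrt u$ and $\sqrt m\tau/\xi\le80cb$. For small $c$, the half-width in (2) is therefore at most $(z+0.6b)\xi/\sqrt m$. By (11), coverage requires $\max_l|Z_l|\le z-0.1b$.

*Step 5. This requirement has too little probability.* Since $b=\sqrt{Nu}/40$, we have $0.1b\le z/2$. The Gaussian hazard rate at $t$ is at least $t$, so
$$\bar\Phi(z-0.1b)\ge\vartheta\,\bar\Phi(z),\qquad\vartheta=e^{bz/20}.$$
Bernoulli's inequality gives $1-\vartheta t\le(1-t)^\vartheta$ on $[0,1]$. Coverage is therefore at most
$$(1-\alpha+m^{-2})^\vartheta+2m^{-2}\le(1-\alpha)^\vartheta+1/m.$$
The last inequality holds for large $m$ because $\vartheta(1-\alpha/2)^{\vartheta-1}$ is bounded over $\vartheta\ge1$. Finally, $bz/20\ge c\log^{3/2}(K)/(\xi\sqrt m)$ when $c$ is small enough. □
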